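# Local Stability for All Biases Implies Global Stability of Recurrent Neural Networks up to a Polylogarithmic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete time recurrent neural networks with $n\ge3$ neurons, real weights, and a sigmoid transfer function such as $\tanh$. Suppose that, for every constant bias, all equilibria are Lyapunov stable. We prove that the elementary diagonal scaling criterion then guarantees global stability once the weights are divided by $C(\log n)^3\log\log n$, where $C$ is an absolute constant. Hence no method can certify a gain margin, valid for all biases, which exceeds that of this criterion by a larger factor. The proof rests on a matrix inequality. For a real matrix and diagonal perturbations, the complex structured singular value and its convex upper bound differ by at most a factor of the same order. The earlier bounds known to us grow as a power of $n$.

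## 1 Introduction and Problem Setting

This paper asks how much is lost when the stability of a Recurrent Neural Network (RNN) is tested with a diagonal quadratic Lyapunov function. The network has $q$ layers and $n$ neurons in total:

$$
\begin{aligned}
x_1^{k+1}&=\phi(W_1x_1^k+V_qx_q^k+b_1),\\
x_j^{k+1}&=\phi(W_jx_j^k+V_{j-1}x_{j-1}^{k+1}+b_j),\qquad j=2,\dots,q.
\end{aligned}\tag{1}
$$

Here $\phi$ acts componentwise, the weights are real, and the bias $b=(b_1,\dots,b_q)$ is constant. Let $W$ be the $n\times n$ block matrix with $W_j$ in position $(j,j)$ and $V_j$ in position $(j+1,j)$, with indices taken modulo $q$. For one layer, $W=W_1+V_1$ and the system is

$$x^{k+1}=\phi(Wx^k+b).\tag{2}$$

The simplest stability test comes from the $NL_q$ theory of Suykens, Vandewalle and De Moor [4]; see also [5]. Put

$$\sigma(W)=\inf\{\|DWD^{-1}\|:\ D\text{ positive diagonal}\}.$$

If $\phi$ is 1-Lipschitz and $\sigma(W)<1$, then (2) is a contraction for every $b$. The condition is a linear matrix inequality.

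Barabanov and Prokhorov obtained stronger criteria from the theory of absolute stability [2]. They then introduced the method of reduction of dissipativity domain [3], which uses the actual shape of $\phi$ and needs no quadratic Lyapunov function. Its price is a sequence of nonconvex optimization problems. Barabanov and Singh [1] studied these problems, motivated by the weakness of the standard criteria, especially for large networks. This raises the question of how weak those criteria can be.

An easy necessary condition comes from linearization. The Jacobians of (2) have the form $\Delta W$, where $\Delta$ is a diagonal matrix of slopes, and the bias can make any point an equilibrium. For $\phi=\tanh$, stability for all biases therefore requires $\kappa(W)\le1$, where

$$\kappa(W)=\max\{\rho(\Delta W):\ \Delta\text{ diagonal},\ 0\le\Delta\le I\}$$

and $\rho$ is the spectral radius. The assertion that stability of all such linear systems implies global stability is the Kalman conjecture. For general discrete time systems it fails already in order two [6].

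Within a factor 4, the number $\kappa$ equals Doyle's complex structured singular value [7],

$$\mu(M)=\max\{\rho(\Delta M):\ \Delta\text{ complex diagonal},\ \|\Delta\|\le1\}.$$

One always has $\mu\le\sigma$, with equality for $n\le3$ [7]. The growth of $\sigma/\mu$ was studied by Megretski [8]. Treil [9] proved that this ratio is unbounded over complex matrices, and an inequality of Rump [10] bounds it by a multiple of $n$. We know of no published bound smaller than a power of $n$, even for real matrices. If the gains $\Delta$ may vary in time over the unit ball, stability yields a contracting absolute norm [11]. Constant gains provide no common norm to start from.

**Problem Setting.** Call (1) *stable for all biases* if, for every $b$, each equilibrium is Lyapunov stable. How large can $\sigma(W)$ be for such a network?

We show that $\sigma(W)=O(\ell_n)$ for the usual sigmoids, where

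$$\ell_n=(\log n)^3\log\log n,\qquad n\ge3 .$$

The constant does not depend on the number of layers. The main step is the inequality $\sigma(W)\le C\ell_n\,\mu(W)$ for all real matrices.

The proof studies an optimally scaled norm of the closed loop matrix $W(I-\Delta W)^{-1}$ as a function of complex $\Delta$. If $\sigma/\mu$ is large, this function is almost flat near some real $\Delta$. Flatness forces a real change of gains to act almost as a real diagonal similarity. An imaginary change then acts almost as a unitary similarity, so it cannot increase the norm. We construct an imaginary change which does.

Section 2 lists the assumptions and two preliminary estimates. Sections 3 and 4 describe optimal and nearly optimal scalings. Section 5 shows that flatness is impossible at a real matrix, and Section 6 deduces the matrix inequality. Section 7 returns to networks. The main result is stated in Section 8, and examples follow.

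## 2 Assumptions and Preliminary Estimates

*Assumption 1:* $\phi\in C^1(\mathbb R)$ and $0\le\phi'\le1$.

*Assumption 2:* $\phi'$ takes every value in $(0,1)$.

**Notation.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm, that is, the $\ell^p$ norm of the singular values. We put $\langle A,B\rangle=\operatorname{tr}AB^*$. Diagonal matrices are identified with vectors. A *sign matrix* is a diagonal matrix with entries $\pm1$. Constants in $O(\cdot)$ are absolute. We often use the formula $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$.

The first lemma is a form of Chebyshev's classical bound on a leading coefficient.

**Lemma 2.1.** *Let $P$ be a homogeneous polynomial of degree $m$ with $|P|\le K$ on $[0,1]^n$. Then $|P(\Delta)|\le K(4\|\Delta\|)^m$ for all complex $\Delta$. In particular, $\kappa(W)\le\mu(W)\le4\kappa(W)$.*

*Proof.* Let $|\omega_i|=1$ and $\delta_i(z)=(2+\omega_iz+\bar\omega_iz^{-1})/4$. For $|z|=1$ we have $\delta(z)\in[0,1]^n$. The coefficient of $z^m$ in $P(\delta(z))$ is $4^{-m}P(\omega)$, so $|P(\omega)|\le4^mK$. The maximum principle and homogeneity give the first claim. Applying it to $\operatorname{tr}(\Delta W)^m$, with $K=n\kappa(W)^m$, gives $\mu\le4\kappa$. The inequality $\kappa\le\mu$ is immediate. ∎

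We also need some polynomial bound on $\sigma/\mu$ for complex matrices. The bound in [10] would do, but a standard sampling argument is short.

**Lemma 2.2.** *Every complex $n\times n$ matrix satisfies $\sigma(M)\le3n\,\mu(M)$.*

*Proof.* Let $0<r<\sigma(M)$. There is a Hermitian $X\succeq0$ of trace one with $(MXM^*)_{ii}\ge r^2X_{ii}$ for all $i$. Otherwise the compact convex set of diagonals of $MXM^*-r^2X$ could be strictly separated from the nonnegative orthant. After a small perturbation, this would give a positive diagonal $D$ with $M^*DM\prec r^2D$, contrary to $r<\sigma(M)$.

Let $x$ be a circular complex Gaussian vector with covariance $X$. If $X_{ii}=0$, then $x_i=0$. If $X_{ii}>0$, each of the events

$$|x_i|^2>3nX_{ii},\qquad |(Mx)_i|^2<r^2X_{ii}/(3n)$$

has probability at most $1/(3n)$. So some $x\ne0$ satisfies $|x_i|\le(3n/r)|(Mx)_i|$ for all $i$. Then $x=\Delta Mx$ with $\|\Delta\|\le3n/r$, and $\mu(M)\ge r/(3n)$. ∎

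## 3 Optimal Scalings

In Sections 3–5 we assume $n\ge3$. Let $\varepsilon\in(0,1/4]$ be a small absolute constant, to be fixed in Section 5. Let $p$ be the least even integer with $p\ge\varepsilon^{-1}\log n$, and put $\eta=\varepsilon^3/\log^2n$. Then

$$p\le2\varepsilon^{-1}\log n,\qquad n^{1/p}\le1+2\varepsilon.\tag{3}$$

For a real diagonal $s$, write $M_s=e^sMe^{-s}$. We use the following substitute for $\sigma$:

$$\Phi(M)=\inf_s\|M_s\|_p,\qquad\text{so that}\qquad\sigma(M)\le\Phi(M)\le2\sigma(M).$$

A matrix is *irreducible* if the directed graph of its nonzero entries is strongly connected.

**Lemma 3.1.** *For an irreducible complex $M$, the infimum is attained at a unique $s(M)$ of trace zero. Both $s(M)$ and $\Phi(M)>0$ are continuous on the set of irreducible matrices.*

*Proof.* We have $|M_{ij}|e^{s_i-s_j}\le\|M_s\|_p$. By strong connectivity, the trace zero $s$ with $\|M_s\|_p\le\|M\|_p$ lie in a compact set, locally uniformly in $M$. Hence a minimizer exists, and $\Phi(M)>0$.

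Let $s,s'$ be two minimizers. The function
$$F(z)=e^{s+z(s'-s)}Me^{-s-z(s'-s)}$$
is bounded and holomorphic on the strip $0\le\operatorname{Re}z\le1$. Its norm equals $\Phi(M)$ on the boundary and is at least $\Phi(M)$ inside. By the maximum principle the norm is constant, and so is the value on $F(z)$ of a linear functional norming $F(1/2)$. Since $\|\cdot\|_p$ is strictly convex, $F$ is constant. Thus $s_i-s_j=s'_i-s'_j$ whenever $M_{ij}\neq0$, and $s=s'$. Continuity follows from compactness and uniqueness. ∎

The next lemma lets the scaling depend holomorphically on a parameter. Its last assertion is an instance of Kiselman's minimum principle [12].

**Lemma 3.2.** *Let $M(\zeta)$ be holomorphic and irreducible near the disc $|\zeta|\le r$, and let $\gamma>0$. There is a diagonal matrix polynomial $h$ such that*

$$\|e^{h(\zeta)}M(\zeta)e^{-h(\zeta)}\|_p\le e^\gamma\,\Phi(M(\zeta))\qquad\text{for }|\zeta|=r.$$

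*If $M(\bar\zeta)=\overline{M(\zeta)}$, then $h$ can be chosen with real coefficients. In either case, $\log\Phi(M(\zeta))$ is subharmonic.*

*Proof.* Approximate the continuous function $s(M(\zeta))$ uniformly on the circle by a Fejér mean. This mean equals $\operatorname{Re}h(\zeta)$ for some polynomial $h$. Conjugation by the unitary matrix $e^{i\operatorname{Im}h}$ preserves the norm, so a close enough approximation gives the inequality.

Under the symmetry assumption, uniqueness gives $s(M(\bar\zeta))=s(M(\zeta))$. The Fejér mean is then a cosine polynomial, so $h$ can be taken with real coefficients.

The logarithm of the norm of a holomorphic function is subharmonic. Hence $\log\Phi(M(0))$ is at most $\gamma$ plus the mean of $\log\Phi(M(\zeta))$ over the circle. Let $\gamma\to0$, and apply the same argument to every smaller disc. ∎

## 4 Nearly Optimal Scalings

In this section $W$ is real, irreducible and optimally scaled, with $\|W\|_p=\Phi(W)=1$. A nearly optimal scaling may be far from constant. We show that it is nevertheless almost constant on the pieces of a partition of unity which depends only on $W$.

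Take a real singular value decomposition $W=P\Lambda Q^T$, with $\Lambda=\operatorname{diag}(\lambda_k)$ and $\sum_k\lambda_k^p=1$. Put

$$W^{[r]}=P\Lambda^rQ^T,\qquad Z=W^{[p-1]},\qquad c_{ij}=W_{ij}Z_{ij},\qquad w_{ij}=\big(W^{[p/2]}\big)_{ij}^2 .$$

The matrix $Z$ is the gradient of $\|\cdot\|_p$ at $W$. It has dual norm one, and $\sum c_{ij}=1$. Differentiating $\|W_s\|_p$ at its minimum gives

$$\sum_{i,j}c_{ij}(s_i-s_j)=0\qquad\text{for all }s.\tag{4}$$

So the row sums and column sums of $(c_{ij})$ agree:

$$\nu_i:=(P\Lambda^pP^T)_{ii}=(Q\Lambda^pQ^T)_{ii}.\tag{5}$$

The numbers $\nu_i$ are positive and sum to one. By Hölder's inequality and (3),

$$\|W^{[p]}-W^{[p+1]}\|_1\le\|Z-W^{[p]}\|_1=\sum_k\lambda_k^{p-1}-1\le2\varepsilon.\tag{6}$$

For a scalar or vector valued function $f$ on $\{1,\dots,n\}$, define

$$\mathcal C(f)=\sum_{i,j}c_{ij}|f_i-f_j|^2,\qquad \mathcal E(f)=\sum_{i,j}w_{ij}|f_i-f_j|^2 .$$

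The $c_{ij}$ may be negative, while the $w_{ij}$ are not. The two forms are compared by a matrix version of the Stroock–Varopoulos inequality (see [13]).

**Lemma 4.1.** $\ \frac2p\,\mathcal E(f)\le\mathcal C(f)\le2\,\mathcal E(f)$.

*Proof.* For real $a$, write $a^{[r]}=|a|^r\operatorname{sign}a$. For all real $a,a'$,

$$\tfrac2p\big(a^{[p/2]}-a'^{[p/2]}\big)^2\le(a-a')\big(a^{[p-1]}-a'^{[p-1]}\big)\le2\big(a^{[p/2]}-a'^{[p/2]}\big)^2.\tag{7}$$

The left inequality follows by applying Cauchy–Schwarz to $\int_{a'}^a|t|^{p/2-1}dt$. For equal signs, the right inequality follows from the arithmetic–geometric mean inequality. For opposite signs, the middle term is at most $2(|a|^p+|a'|^p)$, which suffices.

Let $A,A'$ be Hermitian, with orthonormal eigenbases $e_k,e'_l$ and eigenvalues $a_k,a'_l$. For any real functions $F,G$,

$$\operatorname{tr}\,(F(A)-F(A'))(G(A)-G(A'))=\sum_{k,l}(F(a_k)-F(a'_l))(G(a_k)-G(a'_l))\,|\langle e_k,e'_l\rangle|^2 .$$

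Thus (7) also holds for traces. Let $u$ be a diagonal unitary matrix. Take for $A$ and $A'$ the dilations $\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$ of $M=W$ and $M=uWu^*$. Their signed powers are the dilations of $W^{[r]}$ and $uW^{[r]}u^*$. The $(i,j)$ entry of $W^{[r]}-uW^{[r]}u^*$ is $(1-u_i\bar u_j)W^{[r]}_{ij}$. This proves the lemma for $f=u$.

For real $f$, take $u=e^{i\tau f}$, divide by $\tau^2$ and let $\tau\to0$. For vector valued $f$, sum over coordinates. ∎

Put $k(t)=(1+t^2/\pi^2)^{-1}$. This is the characteristic function of a Laplace random variable.

**Lemma 4.2.** *If $\|W_s\|_p\le1+\gamma$, then $\sum_{i,j}w_{ij}\big(1-k(s_i-s_j)\big)\le p\gamma/4$.*

*Proof.* Put $t_{ij}=s_i-s_j$. The product $t/\sinh t=\prod_{m\ge1}k(t/m)$ is the characteristic function of some random variable $\tau$. Therefore

$$\sum_{i,j}c_{ij}\frac{t_{ij}e^{t_{ij}}}{\sinh t_{ij}}=\mathbb E\,\langle e^{i\tau s}W_se^{-i\tau s},Z\rangle\le1+\gamma .$$

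The partial fraction expansion of $\coth$ gives

$$\frac{te^t}{\sinh t}=t+t\coth t=t+1+2\sum_{m\ge1}\big(1-k(t/m)\big).$$

By (4), it follows that

$$2\sum_{m\ge1}\sum_{i,j}c_{ij}\big(1-k(t_{ij}/m)\big)\le\gamma.$$

Apply Lemma 4.1 to $f=e^{i\tau s/m}$, now with $\tau$ the Laplace variable, and average. The $m$-th inner sum is at least $\frac2p\sum w_{ij}(1-k(t_{ij}/m))$, which is nonnegative. Keeping only $m=1$ completes the proof. ∎

A *partition* is a finite family of nonnegative functions $\chi_\alpha$ on $\{1,\dots,n\}$ with $\sum_\alpha\chi_\alpha(i)^2=1$ for each $i$. We regard $\chi(i)=(\chi_\alpha(i))_\alpha$ as a unit vector. The entropy argument below follows the idea of expander decompositions [14] and of entropy-efficient decompositions of measures [15].

**Proposition 4.1.** *There is a partition $\chi$ with $\mathcal E(\chi)\le\varepsilon$ and the following property. For every real diagonal $s$ with $\|W_s\|_p\le e^{2\eta}$, there are real numbers $m_\alpha$ such that*

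$$\sum_{i,\alpha}\nu_i\chi_\alpha(i)^2\min\{1,(s_i-m_\alpha)^2\}=O(\varepsilon).$$

*Proof.* Given a partition, let $(J,A)$ be the random pair with law $\nu_i\chi_\alpha(i)^2$. Put $\beta=\varepsilon/\log n$ and

$$\Psi(\chi)=\mathcal E(\chi)+\beta\,\mathrm H(J\mid A),$$

where $\mathrm H$ is Shannon entropy. The partition with one piece has $\Psi\le\varepsilon$. So we can choose $\chi$ with $\Psi(\chi)\le\varepsilon$ and $\Psi(\chi)\le\inf\Psi+\beta\varepsilon/16$. In particular, $\mathcal E(\chi)\le\varepsilon$. Let $J'$ be a copy of $J$, conditionally independent of it given $A$.

*Claim.* Every $f$ with values in $[-1,1]$ satisfies

$$\mathbb E(f_J-f_{J'})^2\le2\mathcal E(f)/\beta+\varepsilon.\tag{8}$$

To prove this, put $g_\pm(i)=(\frac12\pm\frac14f_i)^{1/2}$ and consider the refined partition $\chi_\alpha g_\pm$. The unit vectors $g(i)=(g_+(i),g_-(i))$ satisfy $|g(i)-g(j)|^2\le(f_i-f_j)^2/8$. Also,

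$$|\chi(i)\otimes g(i)-\chi(j)\otimes g(j)|^2=|\chi(i)-\chi(j)|^2+\langle\chi(i),\chi(j)\rangle\,|g(i)-g(j)|^2 .$$

So the refinement increases $\mathcal E$ by at most $\mathcal E(f)/8$.

The entropy decreases by the conditional mutual information between $J$ and the new label $\pm$, given $A$. By Pinsker's inequality, this is at least

$$\tfrac18\,\mathbb E\big(f_J-\mathbb E[f_J\mid A]\big)^2=\tfrac1{16}\,\mathbb E(f_J-f_{J'})^2 .$$

Since $\Psi$ cannot decrease by more than $\beta\varepsilon/16$, the claim follows.

Now apply (8) to $\cos\tau s$ and $\sin\tau s$, add the results, and average over the Laplace variable $\tau$. Lemma 4.2 and (3) give

$$\mathbb E\big(1-k(s_J-s_{J'})\big)\le\frac2\beta\sum_{i,j}w_{ij}\big(1-k(s_i-s_j)\big)+\varepsilon=O(p\eta/\beta)+\varepsilon=O(\varepsilon).$$

For each $\alpha$, choose $m_\alpha$ among the $s_j$ to minimize $\mathbb E[1-k(s_J-m_\alpha)\mid A=\alpha]$. Then $\mathbb E(1-k(s_J-m_A))=O(\varepsilon)$. Finally, $\min\{1,t^2\}\le(1+\pi^2)(1-k(t))$. ∎

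## 5 Growth near a Real Matrix

Define the closed loop matrix $R_W(\Delta)=W(I-\Delta W)^{-1}$. If $M=R_W(\Delta)$, then

$$I-\Delta'M=\big(I-(\Delta+\Delta')W\big)(I-\Delta W)^{-1},\qquad R_M(\Delta')=R_W(\Delta+\Delta').\tag{9}$$

In particular $W=R_M(-\Delta)$. A coordinate subspace invariant under $M$ is therefore invariant under $W$, so $M$ is irreducible whenever $W$ is.

**Proposition 5.1.** *If the absolute constant $\varepsilon$ is small enough, there is no real irreducible $W$ with $\Phi(W)=1$ such that, for every sign matrix $S$, both of the following hold:*

(a) *for $|\zeta|\le1/\varepsilon$, the matrix $I-\zeta SW$ is invertible and $\Phi(R_W(\zeta S))\le e^\eta$;*

(b) *for $0\le t\le1$, we have $\Phi(R_W(tS))\le e^{\eta t}$.*

*Proof.* Suppose such a $W$ exists. Both conditions are invariant under positive diagonal similarity, so we may assume that $W$ is optimally scaled. We use the notation of Section 4.

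**Step 1: imaginary gains barely increase the norm.** Fix $S$. Since $W$ and $S$ are real, Lemma 3.2 and (a) give a polynomial $h$ with real coefficients such that
$$F(\zeta)=e^{h(\zeta)}R_W(\zeta S)e^{-h(\zeta)}$$
satisfies $\|F(\zeta)\|_p\le e^{2\eta}$ on $|\zeta|=1/\varepsilon$, and hence on the whole disc. The diagonal matrices $s=h(0)$ and $G=h'(0)$ are real. The bound on $F(0)$ and Cauchy's estimate for $F'(0)$ give

$$\|W_s\|_p\le e^{2\eta},\qquad \|GW_s-W_sG+W_sSW_s\|=O(\varepsilon).\tag{10}$$

For real $\tau$, put $Y(\tau)=e^{i\tau G}W_se^{-i\tau G}$. Because $G$ is real, $\|Y(\tau)\|=\|W_s\|\le e^{2\eta}$. By (10),

$$Y'(\tau)=-iY(\tau)SY(\tau)+O(\varepsilon).$$

Hence $Y(\tau)=W_s+O(\tau)$. Substituting this into the equation and integrating, we get $Y(\tau)=W_s-i\tau W_sSW_s+O(\tau^2+\varepsilon)$ for $0\le\tau\le1$. Therefore

$$\|W_s-i\tau W_sSW_s\|\le1+O(\tau^2+\varepsilon).\tag{11}$$

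We fix one such $s$ for each of the finitely many sign matrices $S$.

**Step 2: the diagonal of $W^{[p]}$ is small.** Let $s(t)$ be the optimal scaling of $R_W(tS)$. By Lemma 3.1, $s(t)\to0$ as $t\to0$. The gradient $Z_t$ of $\|\cdot\|_p$ at $W_{s(t)}$ therefore tends to $Z$. By convexity of the norm,

$$\Phi(R_W(tS))\ge\|W_{s(t)}\|_p+\big\langle(R_W(tS)-W)_{s(t)},Z_t\big\rangle\ge1+t\langle WSW,Z\rangle+o(t).$$

Now $\langle WSW,Z\rangle=\operatorname{tr}SW^{[p+1]}$. By (b), this is at most $\eta$ for every $S$. Put $r_i=(W^{[p]})_{ii}$. Using (6), we obtain

$$\sum_i|r_i|\le\eta+2\varepsilon=O(\varepsilon).\tag{12}$$

**Step 3: choice of the signs.** Let $\xi$ be a standard circular complex Gaussian vector, and put

$$x=Q\Lambda^{p/2}\xi,\qquad y=P\Lambda^{p/2}\xi .$$

Then $\mathbb E\,y_i\bar x_j=(W^{[p]})_{ij}$, and $\mathbb E|x_i|^2=\mathbb E|y_i|^2=\nu_i$ by (5). The variable $y_i-(r_i/\nu_i)x_i$ is independent of $x_i$. Hence $\operatorname{Im}(y_i\bar x_i)$ has the law of $(\nu_i^2-r_i^2)^{1/2}\operatorname{Im}(\xi_1\bar\xi_2)$. Also $\mathbb E|\operatorname{Im}(\xi_1\bar\xi_2)|=1/2$.

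Choose $S_i=\operatorname{sign}\operatorname{Im}(y_i\bar x_i)$, with $\operatorname{sign}0=1$. By (12),

$$\operatorname{Im}\,\mathbb E\sum_iS_iy_i\bar x_i=\frac12\sum_i(\nu_i^2-r_i^2)^{1/2}\ge\frac12-O(\varepsilon).\tag{13}$$

From now on $S$ is random, and so is the scaling $s$ attached to it in Step 1.

**Step 4: test vectors.** Take the partition $\chi$ of Proposition 4.1. It is not random, although the numbers $m_\alpha$ attached to $s$ are. We work in the Hilbert space of random arrays $(u_{i\alpha})$, with
$$\langle u,v\rangle=\mathbb E\sum_{i,\alpha}u_{i\alpha}\bar v_{i\alpha}.$$
Matrices, random or not, act on the index $i$. The arrays $\mathbf x_{i\alpha}=\chi_\alpha(i)x_i$ and $\mathbf y_{i\alpha}=\chi_\alpha(i)y_i$ are unit vectors.

The matrix $\widehat W=\sum_\alpha\chi_\alpha W\chi_\alpha$ has norm at most $\|W\|\le1$. Its entries are $W_{ij}\langle\chi(i),\chi(j)\rangle$. By (6) and Lemma 4.1,

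$$\langle W\mathbf x,\mathbf y\rangle=\langle\widehat W,W^{[p]}\rangle\ge\langle\widehat W,Z\rangle-2\varepsilon=1-\tfrac12\mathcal C(\chi)-2\varepsilon\ge1-3\varepsilon.\tag{14}$$

Put $t_{i\alpha}=s_i-m_\alpha$ and $\theta_{i\alpha}=e^{-|t_{i\alpha}|}$. These arrays act by entrywise multiplication. For every outcome of $\xi$, Proposition 4.1 gives $\sum\nu_i\chi_\alpha(i)^2(1-\theta_{i\alpha})^4=O(\varepsilon)$. Since $\mathbb E|x_i|^4=2\nu_i^2$, the Cauchy–Schwarz inequality yields

$$\|\mathbf x-\theta\mathbf x\|^2\le\Big(\mathbb E\sum_{i,\alpha}\nu_i\chi_\alpha(i)^2(1-\theta_{i\alpha})^4\Big)^{1/2}\Big(\sum_i\frac{\mathbb E|x_i|^4}{\nu_i}\Big)^{1/2}=O(\varepsilon^{1/2}).\tag{15}$$

The same bound holds for $\mathbf y$.

Define $\mathbf x'=\theta e^{t}\mathbf x$ and $\mathbf y'=\theta e^{-t}\mathbf y$. Both have norm at most one. In the pairing $\langle W_s\mathbf x',\mathbf y'\rangle$ the scaling factors cancel. So (14) and (15) give

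$$\operatorname{Re}\langle W_s\mathbf x',\mathbf y'\rangle=\operatorname{Re}\langle W\theta\mathbf x,\theta\mathbf y\rangle\ge1-O(\varepsilon^{1/4}).\tag{16}$$

We have $\|W_s\|\le1+O(\varepsilon)$. Expanding the squared norms, we see that $\|W_s\mathbf x'-\mathbf y'\|$ and $\|W_s^T\mathbf y'-\mathbf x'\|$ are both $O(\varepsilon^{1/8})$. Consequently

$$\langle W_sSW_s\mathbf x',\mathbf y'\rangle=\langle S\mathbf y',\mathbf x'\rangle+O(\varepsilon^{1/8})=\langle S\theta\mathbf y,\theta\mathbf x\rangle+O(\varepsilon^{1/8})=\mathbb E\sum_iS_iy_i\bar x_i+O(\varepsilon^{1/8}).\tag{17}$$

**Step 5: contradiction.** By (13), (16) and (17), for $0\le\tau\le1$,

$$\operatorname{Re}\big\langle(W_s-i\tau W_sSW_s)\mathbf x',\mathbf y'\big\rangle\ge1+\frac\tau2-O(\varepsilon^{1/8}).$$

Inequality (11) holds for every outcome, so the left side is at most $1+O(\tau^2+\varepsilon)$. Taking $\tau=\varepsilon^{1/16}$ gives $\varepsilon^{1/16}=O(\varepsilon^{1/8})$. No implied constant depends on $n$, $W$ or $\varepsilon$. This is impossible for small $\varepsilon$. ∎

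From now on $\varepsilon$ is fixed as in Proposition 5.1.

**Remark 5.1.** The essential use of real weights is in Step 1, where $e^{i\tau G}$ must be unitary. The argument does not cover complex matrices.

## 6 Choice of the Base Point

We now show that a large ratio $\sigma/\mu$ would produce a matrix of the kind just excluded.

**Lemma 6.1.** *Let $H>0$, and let $v$ be continuous on the closed unit disc and subharmonic inside. Suppose $v\le H$, and $v(t)\le H|t|$ for real $t$. Then*
$$v(\zeta)\le H|\zeta|\big(3+\log(1/|\zeta|)\big)\qquad\text{for }0<|\zeta|\le1.$$

*Proof.* On the upper half disc, with $\zeta=re^{i\vartheta}$, consider the harmonic function

$$\operatorname{Re}\zeta-\frac2\pi\operatorname{Im}(\zeta\log\zeta)+2\operatorname{Im}\zeta=r\cos\vartheta\Big(1-\frac{2\vartheta}\pi\Big)+r\sin\vartheta\Big(2+\frac2\pi\log\frac1r\Big).$$

It equals $|\zeta|$ on the real axis. On the arc, for $\vartheta\le\pi/2$, it is at least $(1-2\vartheta/\pi)^2+4\vartheta/\pi\ge1$. The rest of the arc follows by symmetry. So this function majorizes $v/H$, and it is at most $r(3+\log(1/r))$. The lower half disc is treated in the same way. ∎

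**Proposition 6.1.** *There is an absolute constant $C$ such that $\sigma(W)\le C\ell_n\,\mu(W)$ for every real $n\times n$ matrix $W$ with $n\ge3$.*

*Proof.* A permutation brings $W$ to block triangular form, with diagonal blocks that are irreducible or of size one. Each of $\sigma$ and $\mu$ equals its maximum over these blocks; for $\sigma$, scale the other blocks towards zero. Lemma 2.2 covers blocks of size at most two, and blocks with $\mu=0$. Since $\ell_n$ is positive and increasing, we may assume that $W$ is irreducible. By homogeneity, let $\mu(W)=1/3$. We may also assume $\sigma(W)\ge1$.

For complex $\|\Delta\|\le2$, the matrix $R_W(\Delta)$ is defined, and (9) gives $\mu(R_W(\Delta))\le1$. By Lemma 2.2, the continuous function $u(\Delta)=\log\Phi(R_W(\Delta))$ satisfies

$$u(\Delta)\le H:=\log(6n),\qquad u(0)\ge0 .$$

Let $\Delta_0$ maximize $u(\Delta)-H\|\Delta\|$ over the **real** diagonal matrices with $\|\Delta\|\le2$. Then $H\|\Delta_0\|\le u(\Delta_0)-u(0)\le H$. Hence $\|\Delta_0\|\le1$, and
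$$N:=e^{u(\Delta_0)}\ge\sigma(W).$$

For a sign matrix $S$ and $|\zeta|\le1$, put $v(\zeta)=u(\Delta_0+\zeta S)-u(\Delta_0)$. This function is subharmonic by Lemma 3.2, and $v\le H$. By the choice of $\Delta_0$, we have $v(t)\le H|t|$ for real $t$. So Lemma 6.1 applies.

The matrix $M=R_W(\Delta_0)/N$ is real and irreducible, and $\Phi(M)=1$. By (9), $R_M(\zeta S)$ is defined for $|\zeta|\le N$, and

$$\log\Phi(R_M(\zeta S))=v(\zeta/N).$$

Suppose that

$$\varepsilon N\ge1\qquad\text{and}\qquad\frac{H\,(3+\log(\varepsilon N))}{\varepsilon N}\le\eta .$$

The function $r(3+\log(1/r))$ increases on $(0,1]$, so $M$ satisfies condition (a) of Proposition 5.1. It also satisfies (b), since $v(t/N)\le Ht/N\le\eta t$. This is a contradiction.

Therefore either $\varepsilon N<1$, or $\varepsilon N<(H/\eta)(3+\log(\varepsilon N))$. Since $H/\eta=O(\log^3n)$, both cases give $N=O(\ell_n)$. ∎

## 7 Networks Which Are Stable for All Biases

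**Proposition 7.1.** *There is an absolute constant $C_0$ with the following property. If Assumptions 1 and 2 hold and (1) is stable for all biases, then $\mu(W)\le C_0$.*

*Proof.* For any $a\in\mathbb R^n$, the point $\phi(a)$ is an equilibrium for the bias $b=a-W\phi(a)$. The slopes there are $\Delta=\operatorname{diag}\phi'(a_i)$, and they cover $(0,1)^n$. The Jacobian at a Lyapunov stable equilibrium has spectral radius at most one. By continuity, this bound extends to all $\Delta\in[0,1]^n$.

**Case 1: $q=1$.** The Jacobian is $\Delta W$. Thus $\kappa(W)\le1$, and Lemma 2.1 gives $\mu(W)\le4$.

**Case 2: $q\ge2$.** Write $W=L+U$, where $L$ consists of the blocks $V_1,\dots,V_{q-1}$. The Jacobian is $(I-\Delta L)^{-1}\Delta U$. Hence

$$I-\Delta(L+zU)\ \text{ is invertible for }\Delta\in[0,1]^n,\ |z|<1.\tag{18}$$

Taking $\Delta$ supported on one layer gives $\kappa(W_j)\le1$, so $\mu(W_j)\le4$. Let $\Delta_j$ be the part of $\Delta$ in layer $j$. With $V_0=V_q$, put

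$$B_j=(I-z\Delta_jW_j)^{-1}\Delta_jV_{j-1},\qquad T(\Delta,z)=zB_q\cdots B_1 .$$

Whenever the $B_j$ are defined, eliminating the layers one by one shows that $I-\Delta(L+zU)$ is singular exactly when $1$ is an eigenvalue of $T(\Delta,z)$.

Fix $\Delta\in[0,1]^n$ and $|z|<1/2$. For $1/2\le t\le1$ we have $T(t\Delta,z/t)=t^{q-1}T(\Delta,z)$. By (18), the spectrum of $T(\Delta,z)$ therefore misses $[1,2]$.

Let $f$ map the complement of $[1,2]$ in the Riemann sphere conformally onto the unit disc, with $f(0)=0$. The function $\operatorname{tr}f(T(\Delta,z))^k$ is holomorphic and bounded by $n$ for $|z|<1/2$. It vanishes to order at least $k$ at $z=0$. By the Schwarz lemma, its modulus is at most $n(2|z|)^k$. So $|f(\lambda)|\le2|z|$ for every eigenvalue $\lambda$ of $T(\Delta,z)$. Hence there is an absolute $z_0\in(0,1/2)$ such that

$$\rho(T(\Delta,z))\le1\qquad\text{for }\Delta\in[0,1]^n,\ |z|\le z_0 .$$

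Now expand
$$\operatorname{tr}T(\Delta,z)^k=\sum_{m\ge0}z^{k+m}P_{k,m}(\Delta).$$
The polynomial $P_{k,m}$ is homogeneous of degree $kq+m$. Cauchy's estimate gives $|P_{k,m}|\le nz_0^{-k-m}$ on $[0,1]^n$. For complex $\|\Delta\|\le z_0/8$, Lemma 2.1 then gives $|P_{k,m}(\Delta)|\le n2^{-k-m}$.

For such $\Delta$ we also have $\rho(\Delta_jW_j)<1$, so the expansion is valid at $z=1$. It follows that $\rho(T(\Delta,1))\le1/2$, and $I-\Delta W$ is invertible. Thus $\mu(W)\le8/z_0$. ∎

## 8 Main Result

**Theorem 8.1.** *There is an absolute constant $C$ such that every real $n\times n$ matrix $W$, $n\ge3$, satisfies*

$$\kappa(W)\le\mu(W)\le\sigma(W)\le C\ell_n\,\mu(W)\le4C\ell_n\,\kappa(W),\qquad \ell_n=(\log n)^3\log\log n .$$

*Proof.* Combine Lemma 2.1 and Proposition 6.1. The inequality $\mu\le\sigma$ holds because diagonal matrices commute. ∎

This gives a quantitative form of the Kalman conjecture for (2). If $\rho(\Delta W)<1/(4C\ell_n)$ for all diagonal $0\le\Delta\le I$, then (2) is a global contraction for every bias and every 1-Lipschitz $\phi$.

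**Theorem 8.2.** *There is an absolute constant $C_1$ with the following property. Let $\phi$ satisfy Assumptions 1 and 2. Let the network (1), with $n\ge3$ neurons and any number of layers, be stable for all biases. Then*

$$\sigma(W)\le C_1\ell_n .$$

*Moreover, for $0<g<1/(2C_1\ell_n)$, the network with weights $gW$ is a contraction in a norm independent of the bias. In particular, it has a globally exponentially stable equilibrium for every bias.*

*Proof.* The bound follows from Propositions 6.1 and 7.1. Choose a positive diagonal $D$ with $\gamma=\|gDWD^{-1}\|<1/2$. Every block of this matrix has norm at most $\gamma$.

Use the norm $\max_j|D_jx_j|$, where $|\cdot|$ is Euclidean, and take two states at distance $d$. By induction on $j$, both inputs to layer $j$ differ by at most $d$ in the scaled norms. Since $\phi$ is 1-Lipschitz and $D$ is diagonal, the new states of that layer differ by at most $2\gamma d$. ∎

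For the network (2) with weights $gW$, let $g_{\rm loc}$ be the supremum of the gains $g>0$ for which it is stable for all biases. Let $g_{\rm glob}$ be the supremum of those for which it has a globally asymptotically stable equilibrium for every bias.

**Corollary 8.1.** *Under Assumptions 1 and 2, for $n\ge3$ and with $1/0=\infty$,*

$$\frac1{\sigma(W)}\le g_{\rm glob}\le g_{\rm loc}\le\frac{C_1\ell_n}{\sigma(W)} .$$

*The same holds for (1), with $1/(2\sigma(W))$ as the lower bound.*

*Proof.* The lower bounds are the contraction criteria above. The upper bound is Theorem 8.2 applied to $gW$. ∎

Thus a linear matrix inequality determines both margins within a factor $O(\ell_n)$. The upper bound applies to every method of proving stability for all biases, including frequency domain multipliers and reduction of dissipativity domain.

## 9 Examples

1. **Transfer functions.** The derivatives of $\tanh x$ and $\arctan x$ are $1/\cosh^2x$ and $1/(1+x^2)$. Both have range $(0,1]$, so Assumptions 1 and 2 hold. They also hold for every transfer function considered in [1], after the normalization $\phi'(0)=1$.

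2. **Some loss is necessary.** Let $W=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$, padded with zeros to any size. For $\Delta=\operatorname{diag}(\delta_i)$, the only possibly nonzero eigenvalue of $\Delta W$ is $\delta_1-\delta_2$. So $\kappa(W)=1$ and $\mu(W)=\sigma(W)=2$. The network (2) with weights $gW$ is stable for all biases when $g<1$. The diagonal criterion requires $g<1/2$.

3. **One bias is not enough.** Take the same weights $gW$, with $\phi=\tanh$ and $b=0$. The first two coordinates agree after one step, and the state is zero after two steps. This network is globally asymptotically stable for every $g$, although $\sigma(gW)=2g$. So the hypothesis of Theorem 8.2 cannot be replaced by stability for a single bias.

## 10 Conclusion

For sigmoid networks with real weights, local stability for all constant biases implies the diagonal stability criterion, up to a factor $O((\log n)^3\log\log n)$ in the gain. A method can improve on that criterion by more only if it uses information about the bias. The underlying inequality bounds the gap between the complex structured singular value of a real matrix and its convex upper bound by a factor of the same order.

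The absolute constants in the proof are large, and we have not optimized them. We have not determined whether the factor $\ell_n$ can be replaced by a constant.

## References

[1] N. Barabanov and J. Singh, Stability of discrete time recurrent neural networks and nonlinear optimization problems, arXiv:1503.01818, 2015.

[2] N. Barabanov and D. Prokhorov, Stability analysis of discrete-time recurrent neural networks, *IEEE Trans. Neural Networks* 13 (2002), 292–303.

[3] N. Barabanov and D. Prokhorov, A new method for stability analysis of nonlinear discrete-time systems, *IEEE Trans. Automat. Control* 48 (2003), 2250–2255.

[4] J. Suykens, J. Vandewalle and B. De Moor, $NL_q$ theory: checking and imposing stability of recurrent neural networks for nonlinear modeling, *IEEE Trans. Signal Process.* 45 (1997), 2682–2691.

[5] M. Buehner and P. Young, A tighter bound for the echo state property, *IEEE Trans. Neural Networks* 17 (2006), 820–824.

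[6] W. Heath, J. Carrasco and M. de la Sen, Second-order counterexamples to the discrete-time Kalman conjecture, *Automatica* 60 (2015), 140–144.

[7] J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129 (1982), 242–250.

[8] A. Megretski, On the gap between structured singular values and their upper bounds, *Proc. 32nd IEEE Conference on Decision and Control*, 1993.

[9] S. Treil, The gap between complex structured singular value $\mu$ and its upper bound is infinite, preprint, www.math.brown.edu/~treil/papers/mu/mu1.pdf.

[10] S. Rump, Perron–Frobenius theory for complex matrices, *Linear Algebra Appl.* 363 (2003), 251–273.

[11] S. Friedland, Infimum of a matrix norm of $A$ induced by an absolute vector norm, arXiv:2104.00072, 2021.

[12] C. Kiselman, The partial Legendre transformation for plurisubharmonic functions, *Invent. Math.* 49 (1978), 137–148.

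[13] N. Varopoulos, Hardy–Littlewood theory for semigroups, *J. Funct. Anal.* 63 (1985), 240–260.

[14] R. Kannan, S. Vempala and A. Vetta, On clusterings: good, bad and spectral, *J. ACM* 51 (2004), 497–515.

[15] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* 176 (2020), 737–755.
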